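# Steepest descent with reference-weight stepsizes for imbalanced multiobjective programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an explicit stepsize for the multiobjective steepest descent method. It uses one Jacobian per iteration and no function values, line search or problem constants. It follows the curvature of one weighted sum of the objectives, whose weights stay frozen until the norm of the steepest descent direction has halved.

For nonconvex objectives with Lipschitz gradients and a maximum that is bounded below, the smallest such norm after $k$ iterations is $o(1/\sqrt k)$. For convex objectives, locally Lipschitz gradients suffice. If every objective has bounded sublevel sets, or if some point dominates all late iterates, then the iterates converge to a weakly efficient point and a weighted optimality gap is at most $o(1/k)$.

If, in addition, the weighted sums minimized by the limit are strongly convex near it, the convergence is R-linear, with a factor determined by the condition numbers of these sums. Here Lipschitz constants refer to a convex set containing the iterates and are taken no smaller than the initial curvature guesses. For strongly convex objectives the relevant condition number is at most $\max_i L_i/\mu_i$, in place of the usual $\max_iL_i/\min_i\mu_i$. No stepsize rule that decreases every objective at every iteration has such a guarantee. We also show that two stepsizes of Hoai and Yen, whose convergence was left open, can fail on strongly convex problems.

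**Keywords:** multiobjective programming, steepest descent method, adaptive stepsize, locally Lipschitz gradient, objective imbalance

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)) \tag{1.1}$$

with continuously differentiable objectives. The steepest descent method of Fliege & Svaiter (2000) treats it without fixing a scalarization in advance. Its iteration is

$$x^{k+1}=x^k+t_kd^k, \tag{1.2}$$

where $-d^k$ is the shortest vector in the convex hull of $\nabla f_1(x^k),\dots,\nabla f_m(x^k)$. Only the stepsize $t_k$ remains to be chosen.

The classical choice is backtracking. For globally Lipschitz gradients, Fliege et al. (2019) obtained the rates $O(1/\sqrt k)$, $O(1/k)$ and a linear rate in the nonconvex, convex and strongly convex cases. Miyazaki et al. (2026) developed a backtracking method that adapts to Hölder continuous gradients.

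Hoai & Yen (2025) replaced backtracking by four explicit rules, NSDMO1 to NSDMO4. Their Theorems 3.11 and 4.2 recover the three rates for NSDMO2 and NSDMO4, from an unspecified iteration onwards. These theorems have four limitations.

- The nonconvex result needs a quasiconvexity condition on directional derivatives (the "quacavex" class).
- The convex result needs globally Lipschitz gradients, although local Lipschitz continuity is enough when $m=1$ (Malitsky & Mishchenko, 2020; Hoai et al., 2024).
- The linear rate is governed by $L_{\max}/\mu_{\min}$, the largest Lipschitz constant divided by the smallest modulus of strong convexity. Changing the units of one objective can make this ratio arbitrarily large.
- NSDMO1 and NSDMO3 are not covered. They use the curvature of the current weighted sum of the objectives, and NSDMO1 performs best in the reported experiments.

Several other rules without line search have appeared since. Gonçalves et al. (2026) and De Santis et al. (2026) use AdaGrad-type stepsizes, and the latter prove $O(1/\sqrt k)$ for general nonconvex objectives. Jiang (2026) estimates curvature from function values and proves $O(1/\sqrt k)$ and $O(1/k)$ under global Lipschitz continuity.

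The dependence on $L_{\max}/\mu_{\min}$ is known as *objective imbalance*. It has been treated by changing the direction, with each gradient rescaled separately (Chen et al., 2023, 2024; Jiang, 2026). In this way Chen et al. (2024) obtain a linear rate governed by $\kappa=\max_iL_i/\mu_i$, using known constants or a line search. With momentum and known constants they obtain $\sqrt\kappa$.

**Contributions.** We keep the direction in (1.2) and address all four limitations. A single stepsize rule has properties (i)–(iii).

(i) If the gradients are globally Lipschitz and $\max_if_i$ is bounded below, then $\|d^k\|\to0$ and $\min_{j\le k}\|d^j\|=o(1/\sqrt k)$. No quacavex condition is needed (Theorem 3.3).

(ii) Let the objectives be convex with locally Lipschitz gradients. Assume either bounded sublevel sets or the domination condition of Hoai and Yen. Then the iterates converge to a weakly efficient point. Both $\min_{j\le k}\|d^j\|$ and a weighted gap at the last iterate are at most $o(1/k)$, with explicit $O(1/k)$ bounds from $k=0$ (Theorem 4.4).

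(iii) In the setting of (ii), suppose that the weighted sums minimized by the limit $x^*$ are strongly convex near $x^*$, with condition number at most $\kappa_*$ in the sense of Theorem 4.5. Then $\|x^k-x^*\|=O(2^{-k/(8\kappa_*)})$. For strongly convex objectives one can take $\kappa_*\le\kappa$, and $\kappa_*$ can be finite when no objective is strongly convex.

(iv) On a pair of quadratics with $\kappa=1$, every rule that decreases both objectives needs a number of iterations proportional to $L_{\max}/\mu_{\min}$ (Proposition 5.1). For every choice of their stepsize parameters, NSDMO1 and NSDMO3 fail on some strongly convex problem in the plane (Proposition 5.2).

The three theorems also contain complexity bounds that do not change when the objectives and their initial curvature guesses are rescaled. These require, respectively, objectives that are bounded below, have bounded sublevel sets, or are strongly convex. To our knowledge, (iii) is the first such rate for the unscaled direction with an explicit stepsize, and (ii) is the first convergence rate for an explicit multiobjective stepsize under local Lipschitz continuity. In exchange, individual objectives may increase, and the linear convergence is R-linear rather than Q-linear.

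Several ingredients are borrowed. Weighted secant curvature is Option 1 of Hoai & Yen (2025); see also W. Chen et al. (2023). Running maxima of curvature estimates come from auto-conditioned methods (Lan et al., 2024; Jiang, 2026), and damping by accumulated squares comes from AdaGrad-Norm (Ward et al., 2020). Normalized steps and halved targets are familiar from subgradient methods (Shor, 1985; Goffin & Kiwiel, 1999). The new ingredient is to freeze the weights in the stepsize while those in the direction continue to change.

Section 2 collects preliminaries. Section 3 presents the algorithm and the nonconvex analysis, and Section 4 treats convex problems. Section 5 compares the rule with other stepsizes, and Section 6 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $\Delta_m$ is the unit simplex of $\mathbb R^m$. A point $x^*$ is *weakly efficient* if no $x$ satisfies $F(x)<F(x^*)$. Put

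$$f_w=\sum_{i=1}^mw_if_i\quad(w\in\Delta_m),\qquad \delta(x)=\min_{w\in\Delta_m}\|\nabla f_w(x)\|. \tag{2.1}$$

The function $\delta$ is continuous, and its zeros are the *Pareto critical* points. For convex objectives, a Pareto critical point minimizes some $f_w$ and is therefore weakly efficient.

The first lemma is the optimality condition for (2.1).

**Lemma 2.1** (Fliege & Svaiter, 2000). *Let $\lambda$ attain the minimum in (2.1), and let $d=-\nabla f_\lambda(x)$. Then $\langle\nabla f_i(x),d\rangle\le-\|d\|^2$ for all $i$, with equality if $\lambda_i>0$.*

**Lemma 2.2** (Burachik et al., 1995). *Let $x^*$ be a cluster point of $\{x^k\}$. Suppose that $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\epsilon_k$ for all large $k$, where $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$. Then $x^k\to x^*$.*

The measure $\delta$ can be made small just by shrinking one objective. Given Lipschitz constants $L=(L_1,\dots,L_m)>0$ of the gradients, we therefore also use

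$$r(x)=\min_{w\in\Delta_m}\frac{\|\nabla f_w(x)\|}{\langle w,L\rangle}.$$

This is the measure $\delta$ of the normalized objectives $f_i/L_i$ considered by Chen et al. (2024).

## 3. The reference-weight algorithm and its convergence for nonconvex problems

The algorithm groups its iterations into *stages*. Each stage has a number $s$, a level $\sigma$ and a reference weight $w$. Let $b_s=\log_2(s+2)$.

---

**Algorithm 3.1**

**Step 0.** Choose $x^0\in\mathbb R^n$ and curvature guesses $c^0\in\mathbb R^m_{++}$. Set $k=0$, $A_0=1$, $s_{-1}=-1$, $\sigma_{-1}=+\infty$ and $\rho=\max_i\|\nabla f_i(x^0)\|/c_i^0$.

**Step 1.** Find a minimizer $\lambda^k$ in (2.1) at $x^k$. Set $d^k=-\nabla f_{\lambda^k}(x^k)$ and $\delta_k=\|d^k\|$. If $\delta_k=0$, stop.

**Step 2.** If $\delta_k\le\sigma_{k-1}/2$, open a new stage by setting $(s_k,\sigma_k,w^k)=(s_{k-1}+1,\delta_k,\lambda^k)$. Otherwise keep the previous triple.

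**Step 3.** With

$$H_k(w)=\max_{0\le j\le k}\langle w,c^j\rangle,\qquad h_k=H_k(w^k),\qquad \bar H_k=\max_{0\le j\le k}\max_ic^j_i,$$

compute

$$q_k=\frac{\sigma_k}{4h_k},\qquad p_k=\frac{\sigma_k}{4A_k\min\{b_{s_k}h_k,\bar H_k\}},\qquad a_k=\max\Big\{p_k,\ \min\Big\{q_k,\frac{\rho}{(k+1)^2}\Big\}\Big\}.$$

**Step 4.** Set $t_k=a_k/\delta_k$, $x^{k+1}=x^k+t_kd^k$, $A_{k+1}=A_k+p_k^2/\rho^2$ and

$$c_i^{k+1}=\frac{\langle\nabla f_i(x^{k+1})-\nabla f_i(x^k),x^{k+1}-x^k\rangle}{a_k^2},\qquad i=1,\dots,m.$$

Increase $k$ by one and return to Step 1.

---

The step length is $a_k=\|x^{k+1}-x^k\|$. The long length $q_k$ suits the function $f_{w^k}$, and it is used when the levels fall quickly. Otherwise the rule moves towards the damped length $p_k$.

We assume below that the algorithm does not stop. If it does, it has found a Pareto critical point. The stopping iteration then closes the last stage, and the non-asymptotic estimates hold up to that iteration with the same proofs.

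**Remark 3.1.** We call a quantity *scale-free* if it is unchanged when each triple $(f_i,c_i^0,L_i)$ is multiplied by its own positive constant. The length $\rho$ and the measure $r$ are scale-free.

Two choices of $c^0$ rescale automatically with the objectives. One is $c_i^0=\|\nabla f_i(x^0)\|$. The other, available for strictly convex objectives, is the secant quotient of Step 4 between $x^0$ and an auxiliary point.

Whenever $L_i$ denotes a Lipschitz constant of $\nabla f_i$, we take $L_i\ge c_i^0$. We write

$$L_{\max}=\max_iL_i,\qquad c_{\min}=\min_ic_i^0,\qquad \chi=\max_iL_i/c_i^0.$$

The ratio $\chi\ge1$ is scale-free.

**Lemma 3.2.** *For every $k$ and every $w\in\Delta_m$,*

$$\frac{q_k}{A_kb_{s_k}}\le p_k\le\frac{q_k}{A_k},\qquad p_k\le a_k\le q_k\le\frac\rho4\,2^{-s_k}, \tag{3.1}$$

$$\delta_k\ge\frac{\sigma_k}2\ge2c_{\min}q_k,\qquad \langle\nabla f_w(x^k),x^{k+1}-x^k\rangle\le-a_k\delta_k. \tag{3.2}$$

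*Suppose also that each $\nabla f_i$ is $L_i$-Lipschitz on a set containing the iterates. Then $H_k(w)\le\langle w,L\rangle\le\chi H_0(w)$ and $p_k\ge\sigma_k/(4A_kL_{\max})$.*

*In that case, let $0<\varepsilon<\rho$ and $E=\lceil\log_2(\rho/\varepsilon)\rceil$. If $r(x^j)>\varepsilon$ for all $j\le k$, then*

$$s_k\le E-1,\qquad p_k\ge\frac{\varepsilon}{4A_k\log_2(E+1)}. \tag{3.3}$$

*Proof.* We have $c_{\min}\le h_k\le\bar H_k$, $A_k\ge1$ and $b_s\ge1$. For every $i$ we have $\delta_0\le\|\nabla f_i(x^0)\|\le\rho c_i^0$. Hence $\sigma_k\le2^{-s_k}\delta_0\le2^{-s_k}\rho c_{\min}$. These facts give (3.1). Step 2 and Lemma 2.1 give (3.2).

The next two assertions follow from $c^j\le L\le\chi c^0$. Finally, let $j$ open the stage containing $k$. Then

$$\varepsilon<r(x^j)\le\frac{\sigma_k}{\langle w^k,L\rangle}\le4q_k,$$

and (3.3) follows from (3.1). ∎

**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb R^n$.

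**Theorem 3.3.** *Let Assumption 1 hold.*

*(i) If $\max_if_i$ is bounded below, then $\|d^k\|\to0$ and $\min_{j\le k}\|d^j\|=o(1/\sqrt k)$. Every accumulation point of $\{x^k\}$ is Pareto critical.*

*(ii) Suppose that every $f_i$ is bounded below, and put*

$$\Gamma=\max_i\frac{f_i(x^0)-\inf f_i}{c_i^0\rho^2},\qquad \bar A=\tfrac32\chi+\sqrt{1+\tfrac32\Gamma}.$$

*Then, with $\varepsilon$ and $E$ as in Lemma 3.2, $r(x^k)\le\varepsilon$ holds for some*

$$k\le16\bar A^3(\rho/\varepsilon)^2\log_2^2(E+1).$$

*This bound is scale-free.*

*Proof.* By the descent lemma and (3.2), for every $i$ and $K$,

$$\sum_{k<K}a_k\delta_k\le f_i(x^0)-f_i(x^K)+\frac{L_i}2\sum_{k<K}a_k^2.$$

In case (i), choose $i$ maximizing $f_i(x^K)$. In case (ii), choose $i$ with $c_i^0=c_{\min}$. Either choice yields

$$\frac1{c_{\min}}\sum_{k<K}a_k\delta_k\le u\rho^2+\frac v2\sum_{k<K}a_k^2, \tag{3.4}$$

with constants $u,v\ge0$ independent of $K$. In case (ii) we can take $(u,v)=(\Gamma,\chi)$.

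By (3.1), $A_{k+1}\le2A_k$. Together with (3.1) and (3.2), this gives

$$\frac{a_k\delta_k}{c_{\min}}\ge2p_kq_k\ge2A_kp_k^2\ge\frac23\rho^2(A_{k+1}^2-A_k^2).$$

Also $a_k^2\le p_k^2+\rho^2(k+1)^{-4}$, so $\sum_{k<K}a_k^2\le2\rho^2A_K$. Thus (3.4) implies $\frac23(A_K^2-1)\le u+vA_K$, and hence

$$A_K\le A_*:=\tfrac32v+\sqrt{1+\tfrac32u}.$$

In particular $\sum_kp_k^2\le\rho^2A_*$, and both $\sum_ka_k^2$ and $\sum_ka_k\delta_k$ are finite.

(i) Since $\sigma_k\le4A_*L_{\max}p_k$, the nonincreasing sequence $\{\sigma_k^2\}$ is summable. Therefore $\min_{j\le k}\delta_j\le\sigma_k=o(1/\sqrt k)$.

The function $\delta$ is $L_{\max}$-Lipschitz, being a minimum of such functions. Hence

$$|\delta_{k+1}^2-\delta_k^2|\le2L_{\max}a_k\delta_k+L_{\max}^2a_k^2.$$

The right side is summable, so $\delta_k$ converges. Its limit is zero because $\inf_k\delta_k=0$ and every $\delta_k$ is positive. The last assertion follows from the continuity of $\delta$.

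(ii) Here $A_*=\bar A$. If $r(x^k)>\varepsilon$ for all $k<K$, then (3.3) gives

$$K\,\frac{\varepsilon^2}{16\bar A^2\log_2^2(E+1)}\le\sum_{k<K}p_k^2\le\rho^2\bar A.\qquad∎$$

## 4. Convergence rates of Algorithm 3.1 for convex problems

In this section Assumption 1 is replaced by the following two assumptions.

**Assumption 2.** Each $f_i$ is convex and has a locally Lipschitz gradient.

**Assumption 3.** At least one of the following holds.

(a) There is a point $z$ with $F(z)\le F(x^k)$ for all large $k$.

(b) Every $f_i$ has bounded sublevel sets.

Condition (a) is Assumption 4 of Hoai & Yen (2025), imposed on our iterates. Condition (b) can be checked before the algorithm is run.

By convexity and (3.2), every $w\in\Delta_m$ satisfies

$$f_w(x^{k+1})-f_w(x^k)\le\langle\nabla f_w(x^{k+1}),x^{k+1}-x^k\rangle\le-a_k\delta_k+H_{k+1}(w)a_k^2. \tag{4.1}$$

Convexity also gives, for every $z\in\mathbb R^n$,

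$$\langle d^k,x^k-z\rangle\le f_{\lambda^k}(z)-f_{\lambda^k}(x^k). \tag{4.2}$$

The next lemma shows that the reference weighted sum controls an entire stage, however the multipliers $\lambda^k$ vary. It involves no Lipschitz constant.

**Lemma 4.1.** *Let Assumption 2 hold. Let the iterations $j,\dots,l-1$ belong to one stage, with weight $w$ and level $\sigma$. Put $g=H_l(w)/H_j(w)$. Then*

$$\sum_{k=j}^{l-1}a_k\le\frac4\sigma\big(f_w(x^j)-f_w(x^l)\big)+(g-1)q_j. \tag{4.3}$$

*If $f_w(z)\le f_w(x^k)$ for $j\le k\le l$, then also*

$$\sum_{k=j}^{l-1}a_k^2\le\frac{4q_j}\sigma\big(f_w(x^j)-f_w(z)\big)+2q_j^2. \tag{4.4}$$

*If $j$ opens the stage, then every $y\in\mathbb R^n$ satisfies*

$$f_w(x^j)-f_w(y)\le\sigma\|x^j-y\|. \tag{4.5}$$

*Proof.* Write $H_k$ for $H_k(w)$. For $j\le k<l$ we have $\delta_k\ge\sigma/2$ and $H_ka_k\le\sigma/4$. Hence (4.1) gives

$$f_w(x^{k+1})-f_w(x^k)\le-\frac\sigma4a_k+(H_{k+1}-H_k)a_k^2. \tag{4.6}$$

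Since $a_k\le q_k\le q_j$, the last terms add up to at most $(H_l-H_j)q_j^2=\frac\sigma4(g-1)q_j$. This proves (4.3).

Next put $v_k=(f_w(x^k)-f_w(z))/H_k\ge0$ and $\theta_k=H_k/H_{k+1}\in(0,1]$. Insert $\sigma a_k/4\ge H_ka_k^2$ into (4.6) and divide by $H_{k+1}$. This yields

$$v_{k+1}\le\theta_kv_k+(1-2\theta_k)a_k^2\le v_k-a_k^2+2(1-\theta_k)a_k^2.$$

Moreover,

$$(1-\theta_k)a_k^2\le q_j\,\frac\sigma4\Big(\frac1{H_k}-\frac1{H_{k+1}}\Big),$$

and these bounds add up to at most $q_j^2$. Hence $\sum_{k=j}^{l-1}a_k^2\le v_j+2q_j^2$, which is (4.4).

Finally, (4.5) follows from convexity and $\|\nabla f_w(x^j)\|=\sigma$. ∎

Let $j_s$ be the iteration that opens stage $s$. By (3.1),

$$\sum_sq_{j_s}\le\frac\rho2,\qquad\sum_sq_{j_s}^2\le\frac{\rho^2}{12}. \tag{4.7}$$

**Lemma 4.2.** *Under Assumptions 2 and 3, the sequence $\{x^k\}$ is bounded. In case (b), $\|x^k-x^0\|\le R+\rho$ for all $k$, where*

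$$R=\max_i\ \sup\Big\{\|x-x^0\|:\ f_i(x)\le\max_{\|y-x^0\|\le\rho}f_i(y)\Big\}$$

*is scale-free.*

*Proof.* In case (a), inequality (4.2) gives $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+a_k^2$ for all $k$ from some $k_0$ on.

If one stage is infinite, apply (4.4) with an index $j\ge k_0$ in that stage and let $l\to\infty$. Then $\sum_ka_k^2<\infty$, and the iterates are bounded.

Otherwise, let $j=j_s\ge k_0$ and $j<l\le j_{s+1}$. By (4.4) and (4.5),

$$\|x^l-z\|^2\le\|x^j-z\|^2+4q_j\|x^j-z\|+2q_j^2\le\big(\|x^j-z\|+2q_j\big)^2.$$

Boundedness now follows from (4.7).

In case (b), suppose that $\|x^k-x^0\|>R$. The point $z=x^0-\rho d^k/\delta_k$ then satisfies $F(z)<F(x^k)$. By (4.2), $\langle d^k,x^k-x^0\rangle\le-\rho\delta_k$, and therefore

$$\|x^{k+1}-x^0\|^2\le\|x^k-x^0\|^2-2\rho a_k+a_k^2\le\|x^k-x^0\|^2.$$

If instead $\|x^k-x^0\|\le R$, then $\|x^{k+1}-x^0\|\le R+\rho/4$. The claim follows by induction. ∎

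From now on, $X$ is a compact convex set containing the iterates, $D$ is its diameter, and $L_i\ge c_i^0$ is a Lipschitz constant of $\nabla f_i$ on $X$. For this section put

$$\bar A=2+2D/\rho,\qquad\Lambda=4D+\chi\rho.$$

In case (b) we may take $X$ to be the ball of Lemma 4.2. Then $\bar A$ and $\Lambda$ are scale-free.

Let $N_s$ be the number of iterations in stage $s$, and let $\ell_s$ be the sum of their step lengths.

**Lemma 4.3.** *Under Assumptions 2 and 3, $\sum_ka_k^2<\infty$ and $A_k\le\bar A$ for all $k$. Every stage is finite, and*

$$\frac{N_s\sigma_{j_s}}{4\bar AL_{\max}}\le\ell_s\le4\|x^{j_s}-x^{j_{s+1}}\|+\chi\rho2^{-s}\le\Lambda. \tag{4.8}$$

*Proof.* Apply (4.4) and (4.5) with $j=j_s$, taking for $z$ a minimizer of $f_w$ among $x^j,\dots,x^l$. The squared step lengths of stage $s$ then add up to at most $4Dq_{j_s}+2q_{j_s}^2$. By (4.7), $\sum_ka_k^2\le2D\rho+\rho^2/6$. Since $p_k\le a_k$, this gives $A_k\le\bar A$.

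By Lemma 3.2, each step of stage $s$ has length at least $\sigma_{j_s}/(4\bar AL_{\max})$. On the other hand, (4.3), (4.5) and $g\le\chi$ give

$$\sum_{k=j_s}^{l-1}a_k\le4\|x^{j_s}-x^l\|+\chi\rho2^{-s}\le\Lambda$$

whenever iteration $l-1$ belongs to the stage. So the stage is finite, and taking $l=j_{s+1}$ gives (4.8). ∎

**Theorem 4.4.** *Let Assumptions 2 and 3 hold.*

*(i) The sequence $\{x^k\}$ converges to a weakly efficient point $x^*$.*

*(ii) The levels satisfy $\sigma_k\le8\bar AL_{\max}\Lambda/(k+1)$ for all $k\ge0$, and $\sigma_k=o(1/k)$. For all $k\ge0$ and $z\in\mathbb R^n$,*

$$\min_{j\le k}\|d^j\|\le\sigma_k,\qquad\sum_{i=1}^mw_i^k\big(f_i(x^k)-f_i(z)\big)\le\big(\|x^0-z\|+\Lambda\big)\sigma_k.$$

*(iii) With $\varepsilon$ and $E$ as in Lemma 3.2, $r(x^k)\le\varepsilon$ holds for some $k\le4\bar A\Lambda E\log_2(E+1)/\varepsilon$. Under Assumption 3(b), with $X$ the ball of Lemma 4.2, this bound is scale-free.*

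*Proof.* (i) By Lemma 4.3, $s_k\to\infty$. Thus, for large $k$, we have $b_{s_k}h_k\ge L_{\max}\ge\bar H_k$, and so $p_k\le\delta_k/(2\bar H_k)$. The sequence $\{\bar H_k\}$ is nondecreasing and bounded, so also $\bar H_{k+1}\le2\bar H_k$ for large $k$.

For such $k$, inequality (4.1) shows that no objective increases if $a_k=p_k$. If $a_k\ne p_k$, then $a_k\le\rho/(k+1)^2$. In both cases,

$$f_i(x^{k+1})\le f_i(x^k)+L_{\max}\rho^2(k+1)^{-4},\qquad i=1,\dots,m.$$

Let $x^*$ be a cluster point of $\{x^{j_s}\}$. Since $\delta(x^{j_s})\to0$, this point is Pareto critical and hence weakly efficient.

Put $\xi_k=L_{\max}\rho^2\sum_{j\ge k}(j+1)^{-4}=O(k^{-3})$. Summing the last inequality and passing to the limit along a subsequence gives $f_i(x^*)\le f_i(x^k)+\xi_k$ for all $i$ and all large $k$. By (3.2), $t_k\le1/(2c_{\min})$. Therefore (4.2) gives

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\xi_k/c_{\min}+a_k^2.$$

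Lemma 2.2 now shows that $x^k\to x^*$.

(ii) We have $k+1\le\sum_{s\le s_k}N_s$, and $\sigma_k\le2^{s-s_k}\sigma_{j_s}$ for $s\le s_k$. By (4.8),

$$(k+1)\sigma_k\le4\bar AL_{\max}\sum_{s\le s_k}2^{s-s_k}\ell_s.$$

The sum is at most $2\Lambda$. It also tends to zero, because (i) and (4.8) give $\ell_s\to0$.

Now let $j$ open the stage containing $k$, and put $w=w^k$. Then $\|d^j\|=\sigma_k$. If $k>j$, inequality (4.3) with $l=k$ gives $f_w(x^k)\le f_w(x^j)+\sigma_k\chi\rho/16$; for $k=j$ this is trivial. Combining it with (4.5) and $\|x^j-z\|\le\|x^0-z\|+D$ proves the gap estimate.

(iii) Suppose that $r(x^k)>\varepsilon$ for all $k<K$. By (3.3), these iterations lie in the first $E$ stages, and each has length at least $\varepsilon/(4\bar A\log_2(E+1))$. By (4.8), their total length is at most $E\Lambda$. ∎

To state the linear rate, define

$$W^*=\{w\in\Delta_m:\nabla f_w(x^*)=0\}.$$

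Let $L(w)$ be the larger of $\langle w,c^0\rangle$ and the least Lipschitz constant of $\nabla f_w$ on $X$. The function $L(\cdot)$ is continuous, and

$$H_k(w)\le L(w)\le\langle w,L\rangle.$$

If $c^0$ is the secant choice of Remark 3.1 and $X$ contains the auxiliary point, then $L(w)$ is simply the Lipschitz constant of $\nabla f_w$ on $X$. The convention $L_i\ge c_i^0$ then holds automatically.

**Theorem 4.5.** *Let Assumptions 2 and 3 hold.*

*(i) Suppose there is $\kappa_*>0$ such that, for each $w\in W^*$, the function $f_w$ is strongly convex with modulus $L(w)/\kappa_*$ on some ball centered at $x^*$. Then $N_s\le8\kappa_*$ for all large $s$, and*

$$\|x^k-x^*\|=O\big(2^{-k/(8\kappa_*)}\big).$$

*(ii) Suppose that each $f_i$ is strongly convex with modulus $\mu_i$, so that Assumption 3(b) is automatic. Put $\kappa=\max_iL_i/\mu_i$ and $\Theta=8\kappa+\chi^2$. Then (i) applies with $\kappa_*=\kappa$. Moreover, for $0<\varepsilon<\rho$ and $S=\lceil\log_2(\Theta\rho/\varepsilon)\rceil$, we have $\|x^k-x^*\|\le\varepsilon$ whenever*

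$$k\ge(8\kappa+2)S+\chi^2\min\{S,\lceil\chi\rceil^m\}+C\,\Theta^2\log^2\Theta. \tag{4.9}$$

*Here $C$ is an absolute constant. With $X$ the ball of Lemma 4.2, this bound is scale-free.*

*Proof.* We begin with three facts used in both parts. For stage $s$, write $j=j_s$, $l=j_{s+1}$, $w=w^j$ and $\sigma=\sigma_j$. Define

$$g_s=\frac{H_l(w)}{H_j(w)},\qquad\gamma_s=\frac{2H_l(w)\big(f_w(x^j)-f_w(x^l)\big)}{\sigma^2},\qquad B_s=\max_{j\le k<l}\frac{q_k}{a_k}.$$

First, each step of the stage has length at least $\sigma/(4B_sH_l(w))$. Hence (4.3) gives

$$\ell_s\le\Big(\frac{8\gamma_s}{g_s}+g_s-1\Big)q_j,\qquad N_s\le B_s\big(8\gamma_s+g_s(g_s-1)\big). \tag{4.10}$$

Second, suppose that $f_w$ is $\mu$-strongly convex on the segment $[x^j,x^l]$. Then

$$f_w(x^j)-f_w(x^l)\le\sigma\|x^j-x^l\|-\frac\mu2\|x^j-x^l\|^2\le\frac{\sigma^2}{2\mu},\qquad\text{so}\qquad\gamma_s\le\frac{L(w)}\mu. \tag{4.11}$$

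Third, (3.1) gives

$$B_s\le(s+1)\sup_kA_k,\qquad\text{and}\qquad B_s=1\ \text{ if }\ j_{s+1}^2\le2^{s+2}. \tag{4.12}$$

Indeed, under the last condition $\rho/(k+1)^2\ge\rho2^{-s}/4\ge q_k$ throughout the stage.

(i) The functions $H_k$ increase with $k$, are uniformly bounded, and have a common Lipschitz constant on the compact set $\Delta_m$. They therefore converge uniformly. Since $H_k\ge c_{\min}$, it follows that $g_s\to1$.

We claim that $\limsup_s\gamma_s\le\kappa_*$. Take a subsequence that realizes the upper limit and along which $w^{j_s}\to w^*$. Since $\|\nabla f_{w^{j_s}}(x^{j_s})\|\to0$, we have $w^*\in W^*$.

Fix $\tau\in(0,1)$. Far along the subsequence, $w^{j_s}\ge\tau w^*$, so $f_{w^{j_s}}-\tau f_{w^*}$ is convex. Thus $f_{w^{j_s}}$ has modulus $\tau L(w^*)/\kappa_*$ on a fixed ball around $x^*$, and this ball contains all late iterates. By (4.11) and the continuity of $L(\cdot)$, the upper limit is at most $\kappa_*/\tau$. Letting $\tau\to1$ proves the claim.

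Now (4.10) and (4.12) give $N_s=O(s)$ and $j_{s+1}=O(s^2)$. A second use of (4.12) shows that $B_s=1$ for all large $s$. Hence $\limsup_sN_s\le8\kappa_*$. As $N_s$ is an integer, $N_s\le8\kappa_*$ for all large $s$.

Consequently $k\le8\kappa_*s_k+O(1)$. By (3.1),

$$\|x^k-x^*\|\le\sum_{s\ge s_k}N_s\,\frac\rho4\,2^{-s}=O(2^{-s_k})=O\big(2^{-k/(8\kappa_*)}\big).$$

(ii) Every $f_w$ has modulus $\sum_iw_i\mu_i\ge\langle w,L\rangle/\kappa\ge L(w)/\kappa$. So (i) applies, and $\gamma_s\le\kappa$ for all $s$.

Since $1\le g_s\le\chi$, inequality (4.10) gives $\ell_s\le\Theta\rho2^{-s}/4$. Thus $\|x^k-x^*\|\le\sum_{s\ge S}\ell_s\le\varepsilon$ for $k\ge j_S$. It remains to bound $j_S$.

We have $\sum_ka_k^2\le\sum_sq_{j_s}\ell_s\le\Theta\rho^2/12$, so $A_k\le\Theta$. By (4.10) and (4.12),

$$N_s\le\Theta^2(s+1),\qquad j_{s+1}\le\Theta^2(s+1)^2.$$

Hence there is $\bar s=O(\log\Theta)$ such that $B_s=1$ for all $s\ge\bar s$. The earlier stages contain at most $\Theta^2\bar s^2$ iterations. For $s\ge\bar s$, we have $N_s\le8\kappa+2$ if $g_s\le2$, and $N_s\le8\kappa+\chi^2$ in any case.

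To count the stages with $g_s>2$, note that the vectors $(c_i^k/c_i^0)_{i=1}^m$ lie in $[0,\chi]^m$. Partition this cube into $\lceil\chi\rceil^m$ cells of side at most one. If the vector with index $k$ shares a cell with one of index $k'\le j_s$, then $c^k\le c^{k'}+c^0$, and so $\langle w,c^k\rangle\le2H_{j_s}(w)$.

A stage with $g_s>2$ must therefore visit a new cell, so there are at most $\lceil\chi\rceil^m$ such stages. Adding the bounds on $N_s$ over $s<S$ proves (4.9). ∎

**Example 4.6.** On $\mathbb R^3$ let

$$f_1(x)=\tfrac12(x_1-1)^2+\tfrac12x_2^2+\tfrac\mu2\|x\|^2,\qquad f_2(x)=\tfrac12(x_1+1)^2+\tfrac12x_3^2+\tfrac\mu2\|x\|^2,$$

where $\mu\ge0$. Take $x^0=(0,1,1)$ and $c^0=(1,1)$. By symmetry the iterates stay on the line $\{(0,\tau,\tau)\}$, so Assumption 3(a) holds with $z=0$. The only critical point on this line is $x^*=0$, and $W^*=\{(\frac12,\frac12)\}$.

The corresponding weighted sum has Hessian $\operatorname{diag}(1,\frac12,\frac12)+\mu I$. Theorem 4.5(i) therefore applies with $\kappa_*=2$ for every $\mu\ge0$. Each objective, however, has condition number $1+1/\mu$.

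The rate bounds of Chen et al. (2024) in terms of $\kappa$ and $\sqrt\kappa$ thus degenerate here as $\mu\to0$, while ours does not. When $\kappa_*$ is comparable to a large $\kappa$, their accelerated bound is the better one.

## 5. Comparison with other stepsize rules

Algorithm 3.1 allows objectives to increase, and it does not use the current multiplier in its stepsize. Two exactly analyzed examples explain these choices.

Chen et al. (2023) observed that imbalance shortens Armijo steps, and Chen et al. (2024, Example 3.1) showed the same effect for a constant stepsize. The following variant covers every monotone rule.

**Proposition 5.1.** *Let $M>8$ and $u=(1,0)\in\mathbb R^2$, and put*

$$f_1(x)=\tfrac12\|x+u\|^2,\qquad f_2(x)=\tfrac M2\|x-u\|^2.$$

*Let (1.2) start at $x^0=(0,\frac12)$, with any positive stepsizes such that $F(x^{k+1})\le F(x^k)$ for all $k$. Then the distance from $x^k$ to the weakly efficient set $[-u,u]$ is at least $\frac12(1-8/M)^k$.*

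*Proof.* Since $f_1(x)+f_2(x)/M=\|x\|^2+1$, monotonicity gives $\|x^k\|\le\frac12$. In this disc the gradients $g_1,g_2$ satisfy

$$\|g_1\|\le\tfrac32,\qquad\|g_2\|\ge\tfrac M2,\qquad\langle g_1,g_2\rangle=M(\|x\|^2-1)<0.$$

Both multipliers are therefore positive, and

$$\lambda_2=\frac{\langle g_1,g_1-g_2\rangle}{\|g_1-g_2\|^2}\le\frac{\|g_1\|}{\|g_2\|}\le\frac3M.$$

The second coordinate of the direction is $d_2=-(\lambda_1+M\lambda_2)x_2$, where $0<\lambda_1+M\lambda_2\le4$.

By Lemma 2.1, $f_2(x+td)-f_2(x)=t\|d\|^2(Mt/2-1)$. If $x_2^k>0$, monotonicity thus forces $t_k\le2/M$. Hence $x_2^{k+1}\ge(1-8/M)x_2^k$, and the claim follows by induction. ∎

On this problem Algorithm 3.1 with the secant choice $c^0=(1,M)$ has $\kappa=\chi=1$ and $\rho=\sqrt5/2$. By (4.9), it reaches distance $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, uniformly in $M$. For large $M$, every monotone rule needs $\Omega(M\log(1/\varepsilon))$ iterations.

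We now turn to NSDMO1 and NSDMO3. Their parameters are $t_0>0$, $0<\eta_1<\eta_0<1$ and a summable positive sequence $\{\varepsilon_k\}$. Put

$$y^k=\nabla f_{\lambda^k}(x^{k+1})-\nabla f_{\lambda^k}(x^k).$$

NSDMO1 reduces its stepsize when $\langle y^k,d^k\rangle>\eta_0\|d^k\|^2$, and NSDMO3 does so when $\|y^k\|>\eta_0\|d^k\|$. Otherwise they multiply it by $1+\varepsilon_k$. For both methods, therefore,

$$\|y^k\|\le\eta_0\|d^k\|\quad\Longrightarrow\quad t_{k+1}=(1+\varepsilon_k)t_k. \tag{5.1}$$

**Proposition 5.2.** *For every choice of these parameters, there are finitely many strongly convex objectives on $\mathbb R^2$ with globally Lipschitz gradients, and a starting point, for which NSDMO1 and NSDMO3 generate a bounded sequence with $\inf_k\|d^k\|>0$. The number of objectives depends only on $\eta_0$.*

*Proof.* Put $\hat t_k=t_0\prod_{j<k}(1+\varepsilon_j)$. Multiplying all objectives by a positive constant and dividing $t_0$ by it leaves the iterates unchanged. We may therefore assume that $\hat t_k\uparrow1$.

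**Part 1: the objectives.** Take an odd $m\ge5$, put $\theta=2\pi/m$, and define

$$v_j=(\cos j\theta,\sin j\theta),\qquad u_j=v_{j+1}-v_j,\qquad\nu=\|u_j\|,$$

with indices modulo $m$. Choose $m$ so large that $\nu^2+3\nu<\eta_0$. Note that $\langle v_j,u_j\rangle=-\nu^2/2$ and $\langle u_0,u_1\rangle=\nu^2(1-\nu^2/2)$. Let $Y$ be the ray $\{v_0-\tau u_0:\tau\ge0\}$.

Fix $\beta\in(\cos\theta,1)$. For $1\le j\le(m-1)/2$ put

$$\psi_j(x)=\frac{(\langle x,v_j\rangle-\beta)_+^2}{2(1-\beta)}.$$

Then $\nabla\psi_j(v_j)=v_j$, and $\psi_j$ vanishes near every other vertex. It also vanishes near $Y$, because $\langle u_0,v_j\rangle=\cos((j-1)\theta)-\cos(j\theta)\ge0$.

Let $\zeta$ be the signed distance from the line through $v_0$ and $v_1$, positive inside the polygon. Thus $\zeta(v_j)=\cos(\theta/2)-\cos((j-\frac12)\theta)$. Put

$$\psi_0=\big(\zeta-\tfrac12\zeta(v_2)\big)_+^2.$$

This function vanishes near $Y$ and near $v_1$. For $(m+1)/2\le j\le m-1$ we have $\zeta(v_j)\ge\zeta(v_2)$ and $\zeta(v_{j+1})<\zeta(v_j)$, so $\langle\nabla\psi_0(v_j),u_j\rangle<0$.

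With positive constants $M_j$, define

$$f_0(x)=\frac{\nu^2}2\|x-v_0\|^2-\langle u_0,x\rangle+M_0\psi_0(x)+3\nu^2\psi_1(x)+\sum_{j=2}^{(m-1)/2}M_j\psi_j(x).$$

This function is $\nu^2$-strongly convex and has a Lipschitz gradient. We have $\nabla f_0(v_0)=-u_0$ and $\nabla f_0(v_1)=(\nu^2-1)u_0+3\nu^2v_1$. Hence

$$\langle\nabla f_0(v_1),u_1\rangle=-\nu^2\big(1+\tfrac12\nu^4\big),\qquad\|\nabla f_0(v_1)-\nabla f_0(v_0)\|\le\nu^3+3\nu^2<\eta_0\nu. \tag{5.2}$$

Choosing first $M_0$ and then the other $M_j$ large enough, we obtain

$$\langle\nabla f_0(v_j),u_j\rangle<-\nu^2,\qquad j=1,\dots,m-1.$$

Let $Q$ be the rotation by $\theta$. The objectives are $f_i(x)=f_0(Q^{-i}x)$ for $i=0,\dots,m-1$. By symmetry, $\nabla f_j(v_j)=-u_j$ and $\langle\nabla f_i(v_j),u_j\rangle<-\nu^2$ for $i\ne j$. Thus, at $x=v_j$,

$$\langle\nabla f_i(x),\nabla f_j(x)\rangle>\|\nabla f_j(x)\|^2\quad\text{for all }i\ne j. \tag{5.3}$$

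Wherever (5.3) holds, the unique minimizer in (2.1) puts all its weight on $f_j$, and the direction is $-\nabla f_j(x)$.

**Part 2: a trapping cycle.** By continuity and (5.2), there is $\varrho>0$ with the following property. Whenever $\|x-v_j\|\le\varrho$ and $\|x'-v_{j+1}\|\le\varrho$, inequality (5.3) holds at $x$, and

$$\nabla f_j(x)=\nu^2(x-v_j)-u_j,\qquad\|\nabla f_j(x)\|\ge\frac\nu2,\qquad\|\nabla f_j(x')-\nabla f_j(x)\|\le\eta_0\|\nabla f_j(x)\|.$$

For such $x$ and $0<t\le1$,

$$\|x-t\nabla f_j(x)-v_{j+1}\|\le(1-t\nu^2)\varrho+(1-t)\nu.$$

Choose $N$ so that the right side is at most $\varrho$ for $t=\hat t_k$ and all $k\ge N$.

Suppose that $x^N=v_0$ and $t_N=\hat t_N$. Induction using (5.1) then gives, for all $k\ge N$,

$$t_k=\hat t_k,\qquad\|x^k-v_{k-N}\|\le\varrho,\qquad\|d^k\|\ge\nu/2.$$

**Part 3: entering the cycle.** At $x=v_0-\tau u_0\in Y$ we have $\nabla f_0(x)=-(1+\nu^2\tau)u_0$. For $i\ne0$, strong convexity gives

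$$\langle\nabla f_i(x),u_0\rangle\le\langle\nabla f_i(v_0),u_0\rangle-\nu^4\tau<-\nu^2(1+\nu^2\tau).$$

So (5.3) holds on $Y$ with $j=0$.

Define $\tau_N=0$ and $\tau_k=(\tau_{k+1}+\hat t_k)/(1-\nu^2\hat t_k)$ for $k<N$. Start at $x^0=v_0-\tau_0u_0$. If $k<N$, $x^k=v_0-\tau_ku_0$ and $t_k=\hat t_k$, then

$$x^{k+1}=v_0-\tau_{k+1}u_0,\qquad\|y^k\|=\nu^2\hat t_k\|d^k\|\le\eta_0\|d^k\|.$$

By (5.1) and induction, $x^N=v_0$ and $t_N=\hat t_N$. Part 2 completes the proof. ∎

These objectives satisfy all the hypotheses of Theorem 3.11 of Hoai & Yen (2025). That theorem therefore cannot be extended to NSDMO1 or NSDMO3.

## 6. Conclusions

One explicit stepsize for the multiobjective steepest descent method covers both nonconvex problems with globally Lipschitz gradients and convex problems with locally Lipschitz gradients, under the boundedness conditions stated above. When the limiting weighted sums of a convex problem are locally strongly convex, their condition numbers govern the linear rate. The effect of objective imbalance on this rate can thus be removed without changing the direction, provided that individual objectives are allowed to increase.

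The results are theoretical, and the constants have not been optimized. In particular, we do not know whether the additive terms in (4.9) are necessary. Numerical testing and extensions to composite objectives remain to be done.

## References

Burachik, R., Graña Drummond, L. M., Iusem, A. N., & Svaiter, B. F. (1995). Full convergence of the steepest descent method with inexact line searches. *Optimization*, 32, 137–146.

Chen, J., Tang, L., & Yang, X. (2023). A Barzilai-Borwein descent method for multiobjective optimization problems. *European Journal of Operational Research*, 311, 196–209.

Chen, J., Tang, L., & Yang, X. (2024). Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253.

Chen, W., Tang, L., & Yang, X. (2023). Improvements to steepest descent method for multi-objective optimization. arXiv:2311.08109.

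De Santis, M., Eichfelder, G., & Porcelli, M. (2026). Objective-function free multi-objective optimization: rate of convergence and performance of an Adagrad-like algorithm. arXiv:2602.05893.

Fliege, J., & Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51, 479–494.

Fliege, J., Vaz, A. I. F., & Vicente, L. N. (2019). Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34, 949–959.

Goffin, J.-L., & Kiwiel, K. C. (1999). Convergence of a simple subgradient level method. *Mathematical Programming*, 85, 207–211.

Gonçalves, M. L. N., Grapiglia, G. N., & Melo, J. G. (2026). An adaptive line-search-free multiobjective gradient method and its iteration-complexity analysis. Preprint, Optimization Online.

Hoai, P. T., Vinh, N. T., & Chung, N. P. H. (2024). A novel stepsize for gradient descent method. *Operations Research Letters*, 107072.

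Hoai, P. T., & Yen, H. T. H. (2025). Steepest descent method using novel adaptive stepsizes for unconstrained nonlinear multiobjective programming. Preprint, Optimization Online.

Jiang, S. (2026). Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949.

Lan, G., Li, T., & Xu, Y. (2024). Projected gradient methods for nonconvex and stochastic optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291.

Malitsky, Y., & Mishchenko, K. (2020). Adaptive gradient descent without descent. *Proceedings of the 37th International Conference on Machine Learning*. arXiv:1910.09529.

Miyazaki, Y., Ito, M., & Yagishita, S. (2026). A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization. arXiv:2608.02201.

Shor, N. Z. (1985). *Minimization Methods for Non-Differentiable Functions*. Springer.

Ward, R., Wu, X., & Bottou, L. (2020). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *Journal of Machine Learning Research*, 21(219), 1–30.
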